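\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\dH}{d_{\mathcal H}}

\begin{document}
\title[The longest learnable window]{The longest window whose joint distribution can be learned from a contracting time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Mo, Xiao, Xu and Yao bounded the error of a generative adversarial network (GAN) that estimates the joint distribution of $l$ consecutive terms of a time series from $n$ observations. They assume geometric moment contraction and use the $b$-H\"older integral probability metric. Their bound is informative only when $l=o(\log n)$. We determine how large $l$ can be for the best estimator. For a $p$-dimensional series that contracts at rate $e^{-\lambda t}$ in $L^\beta$, $\beta\ge\max\{b,2\}$, uniform consistency breaks down at
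$$\log l\sim\sqrt{\lambda\log n/(\kappa_b\,p)},$$
where $\kappa_b=3/8$ for $b\le1$, $\kappa_b=3/(2b^2)$ for $1<b\le3$, and $\kappa_b=1/(4b-6)$ for $b\ge3$. For every $l\ge\log n$ we find the minimax risk up to a factor $e^{o(\sqrt{\log n})}$, and an adversarial estimator attains it. Mixing cannot replace contraction: for $1$-dependent series, windows of length $O(\log n)$ are already impossible to learn.
\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be observations of a stationary time series in $\R^p$, and let $\pi^l$ be the law of $l$ consecutive terms. This paper asks how fast $l$ may grow with $n$ if $\pi^l$ is to be estimated. The question matters whenever a generative model is used to simulate long stretches of a series.

Lu et al.\ (2022) estimate $\pi^l$ by a GAN trained on rolling windows, assuming geometric moment contraction. The bound in their Theorem 3.1 contains terms at least as large as $K^{-b/(lp+1)}$ and $K/\sqrt n$, where $K$ bounds the norm of the discriminator. It can therefore tend to zero only if $l=o(\log n)$. This is the usual restriction for an arbitrary law on $\R^{lp}$. However, a long window of a contracting series does not have an arbitrary law. We show that the true limit is $l=\exp\{(c+o(1))\sqrt{\log n}\}$, and we compute $c$.

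\subsection{Literature review}
For independent data in a fixed dimension, the rates of GANs under smooth test functions were studied by Liang (2021) and Huang et al.\ (2022). For dependent data, besides Lu et al.\ (2022), Haas and Richter (2020) treated Wasserstein GANs under absolute regularity, and Llorens-Terrazas and Meitz (2026) proved consistency of adversarially trained predictive distributions.

Growing windows are classical for finite alphabets. Ornstein and Weiss (1990) and Marton and Shields (1994) showed, for suitable processes of entropy $H$, that the empirical block distribution is consistent up to length about $(\log n)/H$. Talata (2013) obtained rates in the $\bar d$-distance for Markov approximations. We know of no published work that locates the minimax threshold for $l$ under moment contraction.

The main obstacle is that the innovations are hidden and take values in an arbitrary space. Covering arguments for latent variable models, as in Brustle et al.\ (2020), depend on the size of the hidden alphabet. Rosset et al.\ (2018) reduce hidden variables to a finite alphabet, but its size is exponential in the number of observed variables.

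Our proof borrows the idea of soft covering by a random codebook [Wyner (1975), Han and Verd\'u (1993)], randomized telescoping sums [McLeish (2011), Rhee and Glynn (2015)], Lindeberg's replacement method, and minimum distance selection from a net [Yatracos (1985)].

\subsection{Our contributions}
The first contribution is a lower bound for all estimators. We construct contracting series in which a tiny shift of each observation encodes an arbitrary function of the binary digits of its neighbours, including later ones.

The second is a matching upper bound for every $b>0$. We replace the innovations by a random codebook with overlapping addresses, which reduces the series to tables of the same logarithmic size as those in the lower bound. For $b>1$ the reduction requires signed measures, whose total mass would be exponential in $l$. We avoid this by using them only in a short strip, which we slide along the window.

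Two examples complete the picture. The empirical measure fails at $l$ of order $\log n$. So does every estimator if contraction is replaced by $1$-dependence.

\subsection{Organization of the paper and some notations}
Section 2 gives the assumptions and the estimator, and Section 3 states the main theorem. The two examples are in Section 4, and the theorem is proved in Section 5.

We write $|\cdot|$ for the Euclidean norm, $\|X\|_\beta=(\E|X|^\beta)^{1/\beta}$, $\mu f=\int f\,d\mu$, and $\|\mu\|$ for the total variation norm. The order of a multi-index $\alpha$ is $|\alpha|$, and $e_1$ is the first basis vector of $\R^p$.

Let $b=r+q$ with $r\in\mathbb N_0$ and $q\in(0,1]$. As in Lu et al.\ (2022), $\mathcal H^b(\R^d)$ consists of the functions $f$ with $\|\partial^\alpha f\|_\infty\le1$ for $|\alpha|\le r$ and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le|x-y|^q$ for $|\alpha|=r$. We put
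$$\dH(\mu,\mu')=\sup_{f\in\mathcal H^b(\R^{lp})}|\mu f-\mu'f|.$$
We fix a smooth cutoff $\vartheta(x)=\vartheta_0(|x|^2)\in[0,1]$, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/4$. Its derivatives, viewed as multilinear forms, are bounded independently of the dimension.

\section{Preliminaries}

\subsection{Time series assumptions}
Following Wu (2005), let $X_t=G(\dots,\e_{t-1},\e_t)\in\R^p$, where $G$ is measurable and the innovations $\e_t$ are i.i.d.\ in an arbitrary space. Let $X_t^*$ be obtained by replacing $(\e_\tau)_{\tau\le0}$ with an independent copy.

\begin{assumption}\label{as}
For given $A,\lambda>0$ and $\beta\ge1$,
$$\|X_0\|_\beta\le A,\qquad \|X_t-X_t^*\|_\beta\le Ae^{-\lambda t}\quad(t\ge0).$$
\end{assumption}

The second condition is Assumption 2.1 of Lu et al.\ (2022), with $C_1=A^\beta$ and $C_2=\beta\lambda$. Let $\mathcal P$ be the class of all series satisfying Assumption \ref{as}. The minimax risk is
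$$\mathcal R(n,l)=\inf_{\hat\pi}\sup_{X\in\mathcal P}\E\,\dH(\hat\pi,\pi^l),$$
where $\hat\pi$ ranges over all estimators based on $X_1,\dots,X_n$.

\subsection{Adversarial estimators}
Let $\pi_n$ be the empirical measure of the $\bar n=n-l+1$ rolling windows. Given a finite family $\mathcal G$ of laws on $\R^{lp}$ and a finite family $\mathcal D$ of discriminators, put
\begin{equation}\label{gan}
\hat\pi\in\arg\min_{\mu\in\mathcal G}\ \max_{f\in\mathcal D}|\pi_nf-\mu f|.
\end{equation}

\section{Main Results}

Put $b_*=2$ if $b\le1$, and $b_*=b$ if $b>1$. Define
\begin{equation}\label{kappa}
\kappa_b=\max_{0\le x\le1/b_*}\Big\{x\big(1-(b_*-1)x\big)+\frac{x^2}2\Big\}
=\begin{cases}3/8,&0<b\le1,\\ 3/(2b^2),&1<b\le3,\\ 1/(4b-6),&b\ge3.\end{cases}
\end{equation}
The maximum is attained at $x=1/b_*$ if $b\le3$, and at $x=1/(2b-3)$ if $b\ge3$. Let
$$\theta=\frac b{b_*},\qquad T_n=\sqrt{\frac{\lambda\log n}{\kappa_b\,p}}.$$

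\begin{theorem}[Minimax Risk for Long Windows]\label{main}
There is $c=c(p,b,\lambda,A)>0$ such that the following hold for every $\gamma\in(0,1)$ and all sufficiently large $n$.

(i). If $\beta\ge\max\{b,2\}$, then for all $l\ge1$,
$$\mathcal R(n,l)\le2\big(l\,e^{-(1-\gamma)T_n}\big)^\theta .$$
For $l\le e^{(1-\gamma)T_n}$, an estimator of the form \eqref{gan} satisfies this bound.

(ii). For every $\beta\ge1$ and all $l\ge\log n$,
$$\mathcal R(n,l)\ge c\min\big\{1,\ l\,e^{-(1+\gamma)T_n}\big\}^\theta .$$
This holds already for bounded series that contract almost surely.
\end{theorem}

\begin{corollary}[Critical Window Length]
Let $\beta\ge\max\{b,2\}$. If $\limsup(\log l_n)/T_n<1$, then $\mathcal R(n,l_n)\to0$. If $\liminf(\log l_n)/T_n>1$, then $\liminf\mathcal R(n,l_n)>0$.
\end{corollary}

\begin{remark}
The constant $\kappa_b$ is the area of a trapezoid. Let $l=e^T$ and $b>1$. A test function that reads the data at resolution $e^{-xT}$ can have slope $e^{-(b-1)xT}$. Summed over the window, it detects shifts of size $e^{-yT}$, where $y=1-(b-1)x$. Such a shift may depend on the last $yT/\lambda$ innovations. These can determine a rectangle of past digits, of area $xyT^2/\lambda$, and a triangle of future digits, of area $x^2T^2/(2\lambda)$. For $b\le3$ the best choice is $y=x$. For $b>3$ the shift is much finer than the digits it depends on.

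The jump at $b=1$ comes from the definition of $\mathcal H^b$. For $b=1$ it bounds the Euclidean norm of the gradient, while for $b>1$ it bounds each partial derivative separately.
\end{remark}

\begin{remark}
The families in \eqref{gan} may be taken to be ReLU networks. Each law in $\mathcal G$ is a Wasserstein limit of laws $g_\#\nu$, with $g$ a ReLU network and $\nu$ the standard Gaussian on $\R$ [Yang et al.\ (2022)]. Each $f\in\mathcal D$ is a locally uniform limit of ReLU networks bounded by $1$. Since the laws involved form a tight family, these substitutions can be made to change the objective uniformly by $O(1/n)$ in mean, which does not affect the proof. We make no claim about computational cost.
\end{remark}

\begin{remark}
For $\beta<\max\{b,2\}$ we do not determine the constant. If all moments are uniformly bounded, as for a centred sub-Gaussian class, H\"older's inequality gives contraction in every $L^{\beta'}$ at some positive rate. The critical value of $\log l$ is then still of exact order $\sqrt{\log n}$.
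\end{remark}

\section{Two Examples with a Logarithmic Threshold}

Fix a finite set $\mathcal X\subset\R^p$ whose points are at least $c_0$ apart. For any $S\subset\mathcal X^l$, the bumps $\vartheta((\cdot-z)/c_0)$, $z\in S$, have disjoint supports. Their sum therefore lies in $C\mathcal H^b(\R^{lp})$, with $C$ independent of $l$ and $S$.

\subsection{The empirical measure}
The generators of Lu et al.\ (2022, Lemma 5.5) are sized to reproduce $\pi_n$, which has at most $n$ atoms. Let $X_t$ be i.i.d.\ and uniform on two points, and let $2^l\ge2n$. At least half of the points of $\mathcal X^l$ have no atom of $\pi_n$ within distance $c_0/4$. Taking these as $S$ gives $\dH(\pi_n,\pi^l)\ge1/(2C)$.

\subsection{One-dependent series}
A stationary series is $1$-dependent if $(X_t)_{t<0}$ and $(X_t)_{t>0}$ are independent. Aaronson et al.\ (1989) showed that such a series need not be a function of two consecutive i.i.d.\ innovations. The next result shows that Theorem \ref{main}(i) cannot be derived from the independence of distant blocks alone.

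\begin{proposition}
Let $|\mathcal X|=16$. Over all stationary $1$-dependent series in $\mathcal X$, the minimax risk in $\dH$ is at least a positive constant whenever $n\ge2$ and $l\ge3\lceil\log_2(2n)\rceil$.
\end{proposition}

\begin{proof}
Let $g=\lceil\log_2(2n)\rceil$ and $\phi:\{0,1\}^g\to\{0,1\}$. Identify $X_t$ with four bits $(\chi_t,y_t,u_t,u_t')$. The $\chi_t$ are i.i.d.\ Bernoulli$(1/g)$, and $t$ is a marker if $\chi_t=1$. The $y_t$ are independent fair bits. Given these, the remaining bits are uniform subject to
$$u'_\sigma+\sum_{\sigma<t\le\tau}u_t=\phi(y_{\tau-g+1},\dots,y_\tau)\pmod2$$
for all consecutive markers $\sigma<\tau$ with $\tau-\sigma\ge g$.

Different constraints involve disjoint sets of the bits $u_t,u_t'$. A constraint with $\sigma\le0\le\tau$ contains one of $u_0,u'_0$, so it disappears when time $0$ is deleted. Every other constraint is determined by one side of $0$. Hence the series is $1$-dependent.

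Draw $\phi$ uniformly. Given $(\chi_t,y_t)_t$, the law of the sample involves at most $n$ values of $\phi$. Flip all the others to obtain $\phi'$. Then $(\phi',\text{sample})$ has the same law as $(\phi,\text{sample})$, so the risk is at least $\frac12\E\,\dH(\pi_\phi^l,\pi_{\phi'}^l)$.

With probability bounded below, the first marker of the window is in $[1,g]$ and the next gap is in $[g,2g]$. The functions $\phi$ and $\phi'$ differ on at least half of their arguments. So $\pi^l_{\phi'}$ gives mass bounded below to the complement $S$ of the support of $\pi^l_\phi$. The sum of bumps over $S$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}

Part (i) follows from an entropy bound for the laws $\pi^l$, which we prove first. Part (ii) is independent of it.

\subsection{Auxiliary lemmas}
Assume $\beta\ge\max\{b,2\}$. Fix an integer $J\ge2$, let $T$ be large and $l\le e^T$, and put
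$$h=\lceil T/(\lambda J)\rceil,\quad \rho=e^{-\lambda h},\quad D=hp,\quad m=J+1,\quad k=\lceil l/h\rceil .$$
Thus $\rho^J\le e^{-T}$. In this subsection $C$ may depend on $J,p,b,\lambda,A$, and $u\lesssim v$ means $u\le Ch^Cv$.

\subsubsection{Discretization of the series}
\emph{Cell} $i$ consists of the times in $((i-1)h,ih]$. Let $Z_i\in\R^D$ collect its observations. The \emph{seed} $\zeta_i$ consists of its innovations and one extra independent uniform variable. Let $\Pi$ be the projection onto the centred ball of radius $\rho^{-J}$, and put
$$Z_i^{-1}=0,\qquad Z_i^j=\Pi\,\E[Z_i\mid\zeta_{i-j-1},\dots,\zeta_i]\quad(0\le j\le J).$$
Assumption \ref{as} and Jensen's inequality give
\begin{equation}\label{approx}
\|\Pi Z_i-Z_i^j\|_\beta\le Ah\rho^{j+1}\quad(-1\le j\le J),\qquad \E|Z_i-\Pi Z_i|\le\rho^J\E|Z_i|^2\lesssim\rho^J.
\end{equation}
Hence $M_i^*=1+2\max_{0\le j\le J}\rho^{-j}|Z_i^j-Z_i^{j-1}|$ satisfies $\|M_i^*\|_\beta\lesssim1$.

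Each cell receives a \emph{level} $a_i$, which says how far back it looks. Let $j_0=\lceil J/b_*\rceil$ and $s(j_0)=j_0$. If $b\le1$, all levels equal $j_0$. If $b>1$, put $s(a)=\lceil(J-a)/(b-1)\rceil$ for $j_0<a\le J$. In this case the $a_i\in\{j_0,\dots,J\}$ are i.i.d., independent of the seeds, with
$$\PP(a_i\ge a)=\omega_a:=\rho^{\,a-s(a)}.$$
The function $s$ is nonincreasing, so this defines a distribution. For every possible level,
\begin{equation}\label{levels}
0\le s(a)\le j_0\le a,\qquad J\le a+(b_*-1)s(a)\le J+b_* .
\end{equation}
In particular, for $b>1$,
\begin{equation}\label{rare}
\E\rho^{\,b\,s(a_i)}\le\sum_a\omega_a\rho^{\,b\,s(a)}\le m\rho^J.
\end{equation}
The \emph{resolution} of cell $i$ is
\begin{equation}\label{res}
s_i=\min_{|i'-i|\le m}s(a_{i'}).
\end{equation}
Thus the neighbours of a cell that looks far back are recorded coarsely.

Let $M_i\ge1$ be the least power of two with $|Z_i^j-Z_i^{j-1}|\le M_i\rho^j$ for $0\le j\le a_i$. Then $M_i\le M_i^*$, and $M_i$ takes at most $Ch$ values. Put $y_i^j=\lfloor Z_i^j/(M_i\rho^j)\rfloor\in\Z^D$, coordinatewise. For $0\le j\le a_i$, each coordinate of $y_i^j-y_i^{j-1}/\rho$ lies in $(-2,1+1/\rho)$. So $y_i^j$ is determined by $y_i^{j-1}$ and by $y_i^j\bmod Q$, where $Q=\lceil1/\rho\rceil+3$.

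For $b>1$ define the signed measure
$$\mathfrak m_i=\delta_{Z_i^{j_0}}+\sum_{j_0<j\le a_i}\omega_j^{-1}\big(\delta_{Z_i^j}-\delta_{Z_i^{j-1}}\big).$$
Its average over $a_i$ is $\delta_{Z_i^J}$. Let $\Sigma=\{\alpha\in\mathbb N_0^D:|\alpha|\le r\}$.

\begin{lemma}[Signed Rounding]\label{round}
Let $b>1$, $0\le s\le s(a_i)$ and $\eta=M_i\rho^s$. There is a signed measure $\mathfrak q_{i,s}$ on $\eta(y_i^s+\Sigma)$, determined by $s,a_i,Z_i^0,\dots,Z_i^{a_i}$, such that
$$\|\mathfrak q_{i,s}\|\le W,\qquad|\mathfrak q_{i,s}f-\mathfrak m_if|\lesssim(M_i^*)^b\rho^{bs}\quad\text{for }f\in\mathcal H^b(\R^D).$$
Here $1\le W\lesssim1$ is deterministic and the same for all series.
\end{lemma}

\begin{proof}
Put $x_0=\eta y_i^s$. The ball $\mathcal B$ of radius $\eta(\sqrt D+r)$ about $x_0$ contains $x_0+\eta\Sigma$ and all $Z_i^j$ with $s\le j\le a_i$. For $j_0<j\le a_i$ we have $\omega_j^{-1}|Z_i^j-Z_i^{j-1}|\le M_i\rho^{s(j)}\le\eta$. Hence every $C^1$ function $g$ satisfies
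\begin{equation}\label{mg}
|\mathfrak m_ig|\le\sup_{\mathcal B}|g|+J\eta\sup_{\mathcal B}|\nabla g|.
\end{equation}
The Lagrange basis on $\Sigma$ for polynomials of degree at most $r$ is
$$\ell_\alpha(z)=\binom{r-\sum_uz_u}{r-|\alpha|}\prod_{u=1}^D\binom{z_u}{\alpha_u}.$$
Each $\ell_\alpha$ is a product of $r$ affine factors, so $|\ell_\alpha|+|\nabla\ell_\alpha|\lesssim1$ for $|z|\le\sqrt D+r$. Also $|\Sigma|\lesssim1$. Define
$$If(x)=\sum_{\alpha\in\Sigma}\ell_\alpha\big((x-x_0)/\eta\big)f(x_0+\eta\alpha),\qquad\mathfrak q_{i,s}f=\mathfrak m_i(If).$$
By \eqref{mg}, $\|\mathfrak q_{i,s}\|\lesssim1$. Let $\psi$ be $f$ minus its Taylor polynomial of degree $r$ at $x_0$. On $\mathcal B$ we have $|\psi|+\eta|\nabla\psi|\lesssim\eta^b$, and the same bound follows for $f-If=\psi-I\psi$. Apply \eqref{mg} to this function.
\end{proof}

Use the uniform variable in $\zeta_i$ to draw $(\alpha_i,\sigma_i)\in\Sigma\times\{0,\pm1\}$ so that
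$$\mu_i=W\sigma_i\,\delta_{\hat Z_i},\qquad \hat Z_i=M_i\rho^{s_i}(y_i^{s_i}+\alpha_i),$$
has average $\mathfrak q_{i,s_i}$ over that variable. If $b\le1$, take $\alpha_i=0$ and $\sigma_i=W=1$. The \emph{outputs} $Y_v$ of cell $i$, and their sets of seeds $I_v$, are
\begin{align*}
Y_{(i,*)}&=(M_i,\alpha_i,\sigma_i),& I_{(i,*)}&=[i-a_i-1,\,i],\\
Y_{(i,j)}&=y_i^j\bmod Q,& I_{(i,j)}&=[i-j-1,\,i]\qquad(0\le j\le s_i).
\end{align*}
Given the levels, they have two properties.
\begin{itemize}
\item[(P1)] Each output takes at most $B=Q^D$ values, and $\log B=(1+o(1))p\lambda h^2$. The outputs of cell $i$ determine $\mu_i$, by a rule common to all series.
\item[(P2)] $Y_{(i,*)}$ is a function of the seeds in $I_{(i,*)}$. The output $Y_{(i,j)}$ is a function of $Y_{(i,*)}$ and of the seeds in $I_{(i,j)}\subset I_{(i,*)}$.
\end{itemize}

\subsubsection{Random codebooks}
Let $N=\lceil B^{1+1/J}\rceil$. Give each label $v\in\Z\times\{*,0,\dots,J\}$ an independent \emph{index} $U_v$, uniform on $\{1,\dots,N\}$. The \emph{address} of seed $\tau$ is the list of pairs $(v,U_v)$ over the outputs $v$ with $\tau\in I_v$. It involves only cells within distance $m$ of $\tau$, and it always involves $v=(\tau,*)$.

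A random \emph{codebook} $F=(F_\tau)$ assigns an independent copy of $\zeta_\tau$ to each $\tau$ and each possible address. A seed is \emph{coded} if it is replaced by the entry of $F_\tau$ at its address, and \emph{fresh} if it is left unchanged. Averaging over $F_\tau$ turns a coded seed into a fresh one. Put
$$L=2mJ(J+2),\qquad R=2(L+3)m .$$

\begin{lemma}[Replacement of Seeds]\label{code}
Fix the levels.

(i). Let $\mathcal C$ be a finite set of seeds, and fix the values of all other seeds. Let $V$ be the set of outputs of the cells within distance $m$ of $\mathcal C$. Let $P_F$ be the law of $Y_V$ given $F$ when $\mathcal C$ is coded, and $P$ its law when $\mathcal C$ is fresh. Then
$$\E\|P_F-P\|\le\big\{(1+B/N)^{|V|}-1\big\}^{1/2}.$$

(ii). Let $t\in\Z$ and $c=t+R+1$. Fix the indices of all cells $i\le t+2m$ and the values of all seeds $\tau>c$. Let $V$ be the set of outputs of cells $t+1,\dots,c+m$. Let $P_F$ be the law of $Y_V$ given $F$ when all seeds $\tau\le c$ are coded, and $P'_F$ the law when seed $c$ is fresh instead. Then
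$$\E\|P_F-P'_F\|\le CB^{-1/(2J)}.$$
The same holds with left and right exchanged.
\end{lemma}

\begin{proof}
Step 1: two runs. Let $Y,Y'$ be computed from two vectors of seeds, each with the true law. Suppose that the seeds that have not been fixed coincide on a set $\mathcal S$ and are independent elsewhere. Let $\Gamma\subset V$ contain every $v\in V$ with $I_v\cap\mathcal S\ne\emptyset$. Writing $P$ for the law of $Y$, we claim that
\begin{equation}\label{two}
\sum_{y:\,P(y)>0}\frac{\PP(Y=Y'=y)}{P(y)}\le B^{|\Gamma|}.
\end{equation}
Let $E_y$ be the event that, for each $v\notin\Gamma$, the function in (P2) returns $y_v$ when it is evaluated at the second vector of seeds and, if $v=(i,j)$, at $y_{(i,*)}$. This event contains $\{Y'=y\}$ and is independent of $Y$. For fixed $y_\Gamma$, the events $E_y$ are disjoint. Thus the left side of \eqref{two} is at most $\sum_y\PP(E_y)\le B^{|\Gamma|}$.

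Now let the two runs use the same codebook and index vectors $U,U'$ that are independent apart from the fixed indices. Given $U,U'$, the common seeds are those with equal addresses. So \eqref{two} applies with $\Gamma=\{v\in V:U_v=U'_v\}$.

Step 2: proof of (i). Since $\E P_F=P$, the Cauchy--Schwarz inequality gives
$$(\E\|P_F-P\|)^2\le\sum_y\frac{\E P_F(y)^2}{P(y)}-1\le\E B^{|\Gamma|}-1\le(1+B/N)^{|V|}-1.$$

Step 3: proof of (ii). Here $|V|\le C$. The set $\Gamma$ always contains the set $V_0$ of outputs in $V$ with fixed indices, and $|V_0|\le2m(J+2)=L/J$. Let $G_0=\{c\}$ and $G_u=[c-2um,\,c-2(u-1)m)$ for $1\le u\le L$. All these sets lie to the right of $t+3m$.

Let $\mathsf E_u$ average over $(F_\tau)_{\tau\in G_u}$, and put $\mathsf D_u=\mathrm{Id}-\mathsf E_u$. These are commuting orthogonal projections, and
\begin{equation}\label{tele}
P_F-P_F'=\mathsf D_0P_F=\sum_{u=1}^L\mathsf D_0\cdots\mathsf D_{u-1}\mathsf E_uP_F+\mathsf D_0\cdots\mathsf D_LP_F .
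\end{equation}

In $\mathsf E_uP_F$ the $2m$ seeds of $G_u$ are fresh. The coded seeds on the two sides of this gap use disjoint indices, and those on the right use no fixed index. Condition on all seeds in the gap or to its left, and apply (i) to the coded seeds on its right. By convexity, both $\mathsf E_uP_F$ and $\mathsf E_0\mathsf E_uP_F$ are within $CB^{-1/(2J)}$, in mean, of the law in which all seeds on the right are fresh. Each $\mathsf D_u$ at most doubles $\E\|\cdot\|$. So the sum over $u$ in \eqref{tele} contributes at most $CB^{-1/(2J)}$.

Let $\Xi$ be the last term of \eqref{tele}. Then $\E\,\Xi(y)^2=\E[\Xi(y)P_F(y)]$. Condition on $U,U'$ and expand the product $\mathsf D_0\cdots\mathsf D_L$. We obtain a sum over $K\subset\{0,\dots,L\}$ of $(-1)^{|K|}\PP(Y=Y'=y)$, where the two runs have common seeds $\mathcal S\setminus\bigcup_{u\in K}G_u$.

If $\mathcal S$ misses some $G_u$, these terms cancel in pairs. Otherwise $|\Gamma\setminus V_0|\ge L+1$, because $\tau\in\mathcal S\cap G_u$ implies $(\tau,*)\in\Gamma\setminus V_0$. By \eqref{two},
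$$(\E\|\Xi\|)^2\le2^{L+1}\,\E\big[B^{|\Gamma|};\,|\Gamma\setminus V_0|\ge L+1\big]\le CB^{|V_0|}(B/N)^{L+1}\le CB^{-1/J}.$$
About the position of the sets $I_v$ we used only that $I_v$ lies within distance $m$ of its cell and that $\tau\in I_{(\tau,*)}$. The mirror statement therefore has the same proof.
\end{proof}

\subsubsection{Entropy of the window laws}

\begin{lemma}[Entropy Bound]\label{entropy}
Let $\gamma\in(0,1)$. For all large $T$ and all $l\le e^T$, the set $\{\pi^l:X\in\mathcal P\}$ is covered by at most
$$\exp\exp\{(1+\gamma)\kappa_b\,p\,T^2/\lambda\}$$
of its subsets, each of $\dH$-diameter at most $(le^{-(1-\gamma)T})^\theta$.
\end{lemma}

\begin{proof}
Step 1: choice of codebooks. We fix one realization of $F$ for each series. Note that $B^{-1/J}$ is smaller than any fixed power of $\rho$ for large $T$.

If $b\le1$, Lemma \ref{code}(i) gives a codebook for which coding all seeds changes the joint law of the outputs of cells $1,\dots,k$ by at most $\rho^J$ in total variation.

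If $b>1$, average the distance in Lemma \ref{code}(ii) over the levels, indices and seeds that were fixed there. Sum it over both directions and all $t\in[-3R,k+3R]$. Choose $F$ so that this sum is at most $CkB^{-1/(2J)}\le k\rho^J$.

Step 2: tables. When all seeds are coded, the outputs of cell $i$ are a function of the levels within distance $3m$ of $i$ and of the indices $U_v$ with $I_v\cap I_{(i,*)}\ne\emptyset$. We call this function the \emph{table} of cell $i$.

Write $a=a_i$ and $s=s(a)$. At most $2m+1$ of these $v$ have the form $(i',*)$. The others are pairs $(i',j)$ with $i-a-1\le i'\le i+j+1$, and $j\le s_{i'}\le s$ by \eqref{res}. By \eqref{levels} and \eqref{kappa}, the total number is at most
$$2m+1+\sum_{j=0}^s(a+j+3)\le as+\frac{s^2}2+C_bJ\le\kappa_bJ^2+C'_bJ,$$
where $C_b,C_b'$ depend only on $b$.

Put two series in the same class if their tables agree in cells $1,\dots,k$. The logarithm of the number of classes is at most
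$$CkN^{\kappa_bJ^2+C_b'J}\log B\le\exp\big\{(\kappa_b+C_b'/J)(1+1/J)(1+o(1))\,pT^2/\lambda\big\}.$$
This is the required bound if $J$ is large enough in terms of $\gamma$ and $b$. Since $Ch^C=e^{o(T)}$, it remains to show that the window laws of two series $X,X'$ in one class are at distance $\lesssim(k\rho^J)^\theta$. We regard a test function $f$ as an element of $\mathcal H^b(\R^{kD})$.

Step 3: the case $b\le1$. By \eqref{approx}, $\E|\hat Z_i-\Pi Z_i|^2\lesssim\rho^{2j_0}\le\rho^J$. Since $k\rho^J\le1$, the vectors $(Z_i)_{i=1}^k$ and $(\hat Z_i)_{i=1}^k$ are at mean distance $\lesssim(k\rho^J)^{1/2}$. Replacing one by the other changes $\E f$ by $\lesssim(k\rho^J)^{b/2}$. Coding the seeds then changes it by at most $\rho^J$. After coding, $X$ and $X'$ have the same outputs.

Step 4: the case $b>1$. Let $X$ and $X'$ use the same levels and indices, their own codebooks, and independent fresh seeds. For integers $d_-<c_-<t<c_+<d_+$, define a hybrid as follows.
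\begin{itemize}
\item Cells $i\le t$ are computed from $X$, whose seeds are coded exactly for $\tau\ge c_-$.
\item Cells $i>t$ are computed from $X'$, whose seeds are coded exactly for $\tau\le c_+$.
\item A cell in the \emph{strip} $[d_-,d_+]$ carries the measure $\mu_i$, with the minimum in \eqref{res} restricted to the strip. Every other cell carries $\delta_{Z_i^J}$.
\end{itemize}
The value of the hybrid is the expected integral of $f$ against the product of the measures carried by cells $1,\dots,k$. Let $H_t$ be the value when $c_\pm=t\pm R$ and $d_\pm=t\pm2R$.

Then $H_{-2R-1}$ and $H_{k+2R+1}$ equal $\E f(Z_1^J,\dots,Z_k^J)$ for $X'$ and for $X$, respectively, with fresh seeds. By \eqref{approx}, each differs by $\lesssim k\rho^J$ from the corresponding $\E f(Z_1,\dots,Z_k)$.

We pass from $H_t$ to $H_{t+1}$ by increasing $d_+,d_-,c_+,c_-,t$ by one, in this order. The strip never has more than $4R+2$ cells, so the product measure has total variation at most $W^{4R+2}\lesssim1$. The ends of the strip stay more than $3m$ away from all coded seeds in use. Hence the restriction of \eqref{res} affects no address in use and no cell that reads a coded seed.

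\emph{Moving $d_\pm$.} We compare a strip with end cell $i^*$ to the same strip without $i^*$. The cells within distance $m$ of $i^*$ use only fresh seeds. After we average over their uniform variables, those in the strip carry $\mathfrak q_{i,s_i}$. When all other cells are integrated out, $f$ becomes a function of any one cell that lies in $W^{4R+2}\mathcal H^b(\R^D)$.

One at a time, give the neighbours of $i^*$ the resolutions that they have without $i^*$. If the resolution of cell $i$ changes, both of its values are at least $s(a_{i^*})$. By Lemma \ref{round} the cost is $\lesssim(M_i^*)^b\rho^{\,b\,s(a_{i^*})}$. Next replace $\mathfrak q_{i^*,s_{i^*}}$ by $\mathfrak m_{i^*}$, at a cost
$$\lesssim(M_{i^*}^*)^b\sum_{|i-i^*|\le m}\rho^{\,b\,s(a_i)}.$$
Now only $\mathfrak m_{i^*}$ depends on $a_{i^*}$, and averaging over $a_{i^*}$ turns it into $\delta_{Z^J_{i^*}}$. This is the hybrid without $i^*$. The variables $M_i^*$ above are independent of the levels, and $\beta\ge b$. By \eqref{rare}, the expected cost is $\lesssim\rho^J$.

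\emph{Moving $c_\pm$.} For $c_+$, put $c=t+R+1$. Condition on the levels, the indices of cells $i\le t+2m$, the fresh seeds of $X$, and the seeds $\tau>c$ of $X'$. This determines the measures carried by all cells outside $[t+1,c+m]$. So the cost is at most $W^{4R+2}$ times the averaged distance of Lemma \ref{code}(ii) for $X'$. The move of $c_-$ uses the mirror statement for $X$. By Step 1, these costs sum over $t$ to $\lesssim k\rho^J$.

\emph{Moving $t$.} Cell $t+1$ reads only coded seeds in both series. If it lies in $[1,k]$, the two tables agree, and otherwise it does not enter the value. This move costs nothing.

There are $k+4R+2$ values of $t$, so the total cost is $\lesssim k\rho^J$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(i)}
Since $\dH\le2$, we may assume $l\le e^{(1-\gamma)T_n}$. Apply Lemma \ref{entropy} with $\gamma/3$ in place of $\gamma$ and with $T=(1-\gamma/3)T_n$. The diameters are at most $\Delta=(le^{-(1-2\gamma/3)T_n})^\theta$.

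Let $\mathcal G$ contain one law from each set of the cover, so that $\log|\mathcal G|\le n^{1-\gamma/3}$. For each pair $\mu,\mu'\in\mathcal G$, put into $\mathcal D$ a function $f\in\mathcal H^b(\R^{lp})$ with $|\mu f-\mu'f|\ge\frac12\dH(\mu,\mu')$. Write $\|\mu\|_{\mathcal D}=\max_{f\in\mathcal D}|\mu f|$. If $\mu\in\mathcal G$ is within $\Delta$ of $\pi^l$, then \eqref{gan} satisfies
$$\dH(\hat\pi,\pi^l)\le\Delta+2\|\hat\pi-\mu\|_{\mathcal D}\le\Delta+4\|\pi_n-\mu\|_{\mathcal D}\le5\Delta+4\|\pi_n-\pi^l\|_{\mathcal D}.$$

We bound the last term by blocking, as Lu et al.\ (2022) do. Let $g=\lceil\log^2n\rceil$ and replace $X_t$ by $\E[X_t\mid\e_{t-g+1},\dots,\e_t]$. Each window moves by at most $lAe^{-\lambda g}$ in mean, and $|f(x)-f(y)|\le\sqrt{lp}\,|x-y|^{\min\{b,1\}}$. So the replacement costs $O(1/n)$.

The new windows split into $l+g$ i.i.d.\ families, according to their starting time modulo $l+g$. Hoeffding's maximal inequality for each family gives
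$$\E\|\pi_n-\pi^l\|_{\mathcal D}\le O(1/n)+\sqrt{2(l+g)\log(2|\mathcal D|)/\bar n}=O(n^{-\gamma/7}).$$
Both this quantity and $\Delta$ are $o\big((le^{-(1-\gamma)T_n})^\theta\big)$, uniformly in $l$. \qed

\subsection{Proof of Theorem \ref{main}(ii)}
Constants now depend only on $p,b,\lambda,A$. We may assume that $\gamma$ is small. We may also assume $l\le e^{(1+\gamma)T_n}$, since test functions can ignore the rest of the window.

Let $x$ attain the maximum in \eqref{kappa}, and let $y=1-(b_*-1)x\ge x$. Put $T=(1+\gamma/2)T_n$ and
$$s=\lfloor xT/\log2\rfloor,\quad g=\lceil yT/\lambda\rceil,\quad w=3g+1,\quad d_j=\lfloor(j-1)\log2/\lambda\rfloor\quad(1\le j\le s),$$
$$c_0=\min\{1,A/(\sqrt p+2)\},\qquad\eta=c_02^{-s},\qquad\Delta=c_0e^{-\lambda g}/(8w).$$
Then $d_j\le g$ and $\Delta\le\eta/(8w)$.

Step 1: the series. The innovation $\e_\tau$ consists of independent variables $\chi_\tau\sim\mathrm{Bernoulli}(1/g)$ and $\xi_{\tau,i,j}$, uniform on $\{0,1\}^p$, for $0\le i\le g$ and $1\le j\le s$. We call $\tau$ a marker if $\chi_\tau=1$. Define the digit $B_{t,j}=\xi_{\tau,t-\tau,j}$, where $\tau$ is the last marker in $[t-d_j,t]$, or $\tau=t$ if there is none.

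On the trapezoid $\mathcal A=\{(i,j):1\le j\le s,\ -g\le i\le d_j\}$, define the word
$$\mathbf w_t(i,j)=\xi_{t+i,0,j}\quad(i<0),\qquad\mathbf w_t(i,j)=\xi_{t,i,j}\quad(i\ge0).$$
It depends only on $\e_{t-g},\dots,\e_t$, is independent of the markers, and is uniform on $\mathcal W=(\{0,1\}^p)^{\mathcal A}$. Call $t$ \emph{isolated} if it is the only marker in $[t-2g,t+g]$. In that case the word can be read from the digits:
\begin{equation}\label{read}
\mathbf w_t(i,j)=B_{t+i,j}\qquad\text{for all }(i,j)\in\mathcal A .
\end{equation}
For $\phi:\mathcal W\to\{\pm1\}$, let
$$X_t=c_0\Big(\chi_te_1+\sum_{j=1}^s2^{-j}B_{t,j}\Big)+\Delta\,\phi(\mathbf w_t)\,e_1,$$
and let $\pi^l_\phi$ be its window law.

Clearly $|X_t|\le A$. Resample the innovations at times $\le0$. Then $\chi_t$ can change only if $t=0$, and $\mathbf w_t$ only if $t\le g$. The digit $B_{t,j}$ can change only if $d_j\ge t$, which forces $2^{1-j}\le e^{-\lambda t}$. Hence $|X_t-X_t^*|\le c_0(\sqrt p+2)e^{-\lambda t}$, and the series lies in $\mathcal P$ for every $\beta$.

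Step 2: reduction to two laws. For large $n$,
$$\log|\mathcal W|=\frac p\lambda\Big(xy+\frac{x^2}2\Big)T^2+O(T)=(1+\gamma/2)^2\log n+O(T)\ge\log(2n).$$
Draw $\phi$ uniformly. Let $\phi'=\phi$ on $\{\mathbf w_1,\dots,\mathbf w_n\}$ and $\phi'=-\phi$ elsewhere. Then $\phi'$ is also uniform and independent of the innovations, and it produces the same sample. By the triangle inequality, $\mathcal R(n,l)\ge\frac12\E\,\dH(\pi^l_\phi,\pi^l_{\phi'})$. So it suffices to bound this distance from below for fixed $\phi,\phi'$ that differ on at least half of $\mathcal W$.

Cut the window into $\lfloor l/w\rfloor$ disjoint blocks of the form $[t-2g,t+g]$. A block is \emph{good} if $t$ is isolated and $\phi(\mathbf w_t)\ne\phi'(\mathbf w_t)$. The blocks are good independently, each with probability at least $\frac1{2g}(1-1/g)^{3g}\ge1/(128g)$. So the number $N_0$ of good blocks is binomial with mean at least $c\,l/T^2$. This mean is bounded below because $l\ge\log n$. The Paley--Zygmund inequality gives
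\begin{equation}\label{pz}
\PP(N_0\ge c\,l/T^2)\ge c
\end{equation}
for a smaller $c>0$.

The observations in a block lie within $\sqrt w\Delta\le\eta/8$ of a lattice point $z\in\eta\Z^{wp}$, which determines the markers and digits of the block. By \eqref{read}, $z$ determines whether the block is good and, if so, the word $\mathbf w(z)=\mathbf w_t$. For $u\in\R^{wp}$, let $u_\circ$ be the first coordinate at time $t$. On a good block $u$, the difference $u_\circ-z_\circ$ equals $\Delta\phi(\mathbf w(z))$ under $\phi$, and $-\Delta\phi(\mathbf w(z))$ under $\phi'$.

Step 3: the case $b\le1$. The function $f=\min\{1,\mathrm{dist}(\cdot,\mathrm{supp}\,\pi_\phi^l)\}^b$ lies in $\mathcal H^b$, and $\pi^l_\phi f=0$. Under $\phi'$, each good block is at distance at least $2\Delta$ from every block that can occur under $\phi$. Thus $f\ge\min\{1,4\Delta^2N_0\}^{b/2}$. Here $y=1/2$, so $\Delta^2\ge ce^{-T}/T^2$. By \eqref{pz},
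$$\dH(\pi_\phi^l,\pi^l_{\phi'})\ge c\min\{1,\ le^{-T}/T^4\}^{b/2}.$$

Step 4: the case $b>1$. On $\R^{wp}$ define
$$\psi(u)=\sum_{z\text{ good}}\vartheta\Big(\frac{u-z}\eta\Big)\,\frac{\Delta-\phi(\mathbf w(z))(u_\circ-z_\circ)}\eta .$$
The summands have disjoint supports, and $|\partial^\alpha\psi|\le C\eta^{-|\alpha|}$ for $|\alpha|\le r+1$. Under $\phi$, the function $\psi$ vanishes on every block. Under $\phi'$, it equals $2\Delta/\eta$ on good blocks and $0$ on the others. Let $a=\eta^b/w$ and
$$f=\tanh\Big(a\sum_{\text{blocks }u}\psi(u)\Big).$$

We check that $f\in C\mathcal H^b$. Since $bx>1/2$ and $\gamma$ is small, $\eta^b\sqrt l\le1$ for large $n$. Let $1\le|\alpha|\le r+1$. By the chain rule $|\partial^\alpha f|\le Ca\eta^{-|\alpha|}$, and $|\partial^\alpha f|\le Ca^2\eta^{-|\alpha|}$ if $\alpha$ involves more than one block. For $|\alpha|=r\ge1$ this gives
$$|\partial^\alpha f|\le C\eta^q,\qquad|\nabla\partial^\alpha f|\le C\eta^{-r-1}\big(a\sqrt w+a^2\sqrt l\big)\le C\eta^{q-1}.$$
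So $\partial^\alpha f$ is $q$-H\"older with a bounded constant. The derivatives of lower order are bounded as well.

Finally, $\pi^l_\phi f=0$ and $\pi_{\phi'}^lf=\E\tanh(2a\Delta N_0/\eta)$. Since $(b-1)x+y=1$, we have $a\Delta/\eta\ge ce^{-T}/T^2$. By \eqref{pz},
$$\dH(\pi_\phi^l,\pi^l_{\phi'})\ge c\min\{1,\ le^{-T}/T^4\}.$$

In both cases $e^{-T}/T^4\ge e^{-(1+\gamma)T_n}$ for large $n$, which proves (ii). \qed

\end{document}
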